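# A MODERATE DEVIATION PRINCIPLE FOR THE GLOBAL $\ell_q$-REGULARIZED ESTIMATOR IN SPARSE REGRESSION WITH QUADRATIC MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* For sparse regression with quadratic measurements, Fan, Kong, Wang and Xiu (2018) bounded the moderate deviations of one local minimizer of the $\ell_q$-regularized least squares criterion. We prove a full moderate deviation principle, with matching upper and lower bounds, for the global minimizer. The rate function is quadratic up to an explicit critical scale, and beyond that scale it accounts for falsely selected variables. We also find the exact exponent of the probability of incorrect selection, and prove asymptotic normality. Partial orthogonality is not assumed. For Gaussian measurement matrices the results need only $s\log p=o(n)$.

*Key words and phrases:* Asymptotic normality, global minimizer, $\ell_q$-regularization, moderate deviation principle, oracle property.

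## 1. Introduction and Motivation

Many high-dimensional inverse problems return observations that are quadratic in a sparse signal. Intensities in phase retrieval and squared distances in source localization are of this kind. Fan, Kong, Wang and Xiu (2018), hereafter FKWX, gathered such problems into one regression model and studied least squares with an $\ell_q$ penalty, $0<q<1$. Their main theorem gives a strict local minimizer that vanishes off the true support, and whose error exceeds $a_n/\sqrt n$ plus a bias term with probability at most $\exp(-C_0a_n^2)$. They left open a more accurate moderate deviation result, and asymptotic normality.

For linear models, Knight and Fu (2000) and Huang, Horowitz and Ma (2008) obtained limit laws for the $\ell_q$ estimator with fewer variables than observations. Zhang and Zhang (2012) and Li et al. (2019) bounded the error of global minimizers in high dimensions, and Fan (2012) treated moderate deviations of M-estimators in fixed dimension.

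For quadratic measurements, Lecué and Mendelson (2015), Cai, Li and Ma (2016) and Fan et al. (2025) derived estimation rates, and Yao (2020) constructed confidence intervals in sparse phase retrieval. The closest successor of FKWX is Fan et al. (2026). It treats weakly convex penalties, again for a local minimizer under partial orthogonality, with sparsity $s=O(n^{1/4})$. We know of no result that identifies the deviation probabilities of the global $\ell_q$ estimator in high dimensions, even in the linear model.

The distinction between local and global minimizers matters here. The penalty has infinite slope at zero, so even the zero vector is a local minimizer (Zhang and Zhang (2012)). The local minimizer of FKWX is defined by minimizing over the true support. A global minimizer has to find that support, and its tails reflect the chance that it fails.

**Example 1.** Take a linear model with standard normal errors, two orthogonal columns of squared norms $n$ and $n/100$, coefficients $(1,0)$, and $q=1/2$. Let $\tau\to\infty$ be the threshold that the penalty imposes on the standardized score of the second variable. Consider minus the logarithm of the probability that the centered error exceeds $a/\sqrt n$, where $a\to\infty$ and $a,\tau=o(\sqrt n)$. By Theorem 2 it is asymptotic to $a^2/2$ for $a\le\tau$, to $\tau^2/2$ for $\tau\le a\le20\tau/3$, and to $a^2/200$ for $a\gg\tau$. The theorem of FKWX concerns only $a=o(\tau)$.

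We determine the moderate deviations of the global minimizer below, at, and above the scale $\tau$. We also show that the probability of incorrect selection is $\exp\{-(1+o(1))\tau^2/2\}$, and prove asymptotic normality. Global statements need a stronger identifiability condition than that of FKWX, as we show by a counterexample. Under their own conditions we obtain the exact constant for their estimator.

Section 2 describes the model, and Section 3 states the main results. Section 4 covers the purely quadratic model and random designs. Section 5 is a discussion, and all proofs are in the Supplementary Material that follows it.

## 2. The Quadratic Measurements Model

We observe
$$y_i=\beta^{*T}Z_i\beta^*+x_i^T\beta^*+\varepsilon_i,\qquad \varepsilon_i=\sigma\xi_i,\qquad i=1,\dots,n,\tag{2.1}$$
where $x_i\in\mathbb R^p$ and the symmetric matrices $Z_i$ are deterministic. The $\xi_i$ are independent copies of a fixed variable with mean 0 and variance 1, and $\mathbb E\exp(\delta_0|\xi_1|^\alpha)<\infty$ for some $\delta_0>0$ and $\alpha\in[1,2]$. The noise level $\sigma>0$ is bounded and may depend on $n$.

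Let $\Gamma=\operatorname{supp}(\beta^*)$ and $s=|\Gamma|$, with $1\le s<p$. As in FKWX, $\underline c\le|\beta_j^*|\le\overline c$ on $\Gamma$ for positive constants $\underline c,\overline c$. For fixed $q\in(0,1)$, the criterion is
$$L(\beta)=\|y-f(\beta)\|^2+\lambda\|\beta\|_q^q,\qquad f(\beta)=(\beta^TZ_i\beta+x_i^T\beta)_{i\le n}.\tag{2.2}$$

Write $V_k=\{h\in\mathbb R^p:\|h_{\Gamma^c}\|_0\le k\}$, and identify $V_0$ with $\mathbb R^s$. Let $\hat\beta$ be any measurable minimizer of $L$ over $\mathbb R^p$. Let $\tilde\beta$ be a minimizer over $V_0$; this is the estimator of FKWX. Let $\beta^\circ$ be the value of $\tilde\beta$ when $\varepsilon=0$, so that $\beta^\circ-\beta^*$ is the bias due to the penalty.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $e_j$ is the $j$th coordinate vector, and limits are as $n\to\infty$. The Jacobian $J$ of $f$ at $\beta^*$ has rows $(2Z_i\beta^*+x_i)^T$ and columns $J_j$. Put
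$$Q(h,g)=(h^TZ_ig)_{i\le n},\qquad \Delta(h)=f(\beta^*+h)-f(\beta^*)=Jh+Q(h,h),$$
$$A=J/\sqrt n,\qquad \Sigma=A_\Gamma^TA_\Gamma,\qquad \mu_k=\min\{\|Ah\|^2:h\in V_k,\ \|h\|=1\}.$$
Let $D=(I_n-P)J$, where $P$ projects onto the range of $J_\Gamma$, and let $\nu=\max_j\|D_j\|$. The penalty enters through
$$u=\Big(\frac\lambda n\Big)^{1/(2-q)},\qquad x_0=\{(1-q)\lambda\nu^{-q}\}^{1/(2-q)},\qquad \tau=\frac{2-q}{2-2q}\,\frac{x_0}{\sigma}.\tag{2.3}$$
Thus $\sigma\tau$ is the minimum over $x>0$ of $(x^2+\lambda\nu^{-q}x^q)/(2x)$, attained at $x_0$. Finally, $d(\beta)=(q\operatorname{sgn}(\beta_j)|\beta_j|^{q-1})_{j\in\operatorname{supp}\beta}$.

## 3. Moderate Deviations and Oracle Property

### 3.1. Identifiability of $\beta^*$

The conditions of FKWX do not control the global minimizer.

**Proposition 1.** *There are models with $s=1$, $q=1/2$ and Gaussian errors that satisfy Conditions 1–4 of FKWX, and in which, with probability tending to one, no global minimizer of $L$ lies in $V_0$.*

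We therefore ask that $\beta^*$ be stably identified among somewhat less sparse vectors.

**Condition 1** (Restricted Stability). There are constants $c_1,c_2>0$ and integers $m$ with $mu^2/\sigma^2\to\infty$ such that, for all $h,g\in V_m$,
$$\|\Delta(h)\|^2\ge c_1n\|h\|^2,\qquad \|Jh\|^2\le c_2n\|h\|^2,\qquad \|Q(h,g)\|^2\le \frac{c_2n}{s}\|h\|^2\|g\|^2.\tag{3.1}$$

For $m=0$, (3.1) follows from Condition 1 of FKWX; see Remark 1. In the linear model it is a sparse eigenvalue condition. Condition 1 implies $\nu\asymp\sqrt n$, and hence $\tau\asymp u\sqrt n/\sigma$.

### 3.2. Moderate deviation principle

We study deviations of size $\varsigma=\sigma a/\sqrt n$, where $a=a_n$ satisfies
$$s=o(a^2),\qquad a^2=o(n).\tag{3.2}$$

**Condition 2** (Tuning Parameter). $\;n^{q/2}(\sigma^2\log p)^{1-q/2}\ll\lambda\ll n(\sigma^2/s)^{1-q/2}$.

Equivalently, $\log p\ll\tau^2\ll n/s$. Such a $\lambda$ exists whenever $s\log p=o(n)$, and an order $m=o(n/\log p)$ then suffices in Condition 1.

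**Condition 3** (Transfer of Bias). With $b_j=(J_\Gamma^TJ_\Gamma)^{-1}J_\Gamma^TJ_j$, we have $u^{1-q}\max_{j\notin\Gamma}|b_j^Td(\beta^*)|\to0$.

This resembles the irrepresentable condition of Zhao and Yu (2006), except that the maximum may diverge. Given Condition 1, it holds automatically if $su^{2-2q}\to0$. In particular, Conditions 2 and 3 then both follow from Condition 4 of FKWX, which for $q=1/2$ forces $s=o(n^{1/8})$.

For non-Gaussian errors we need a bound on the leverages
$$\omega_k=\sup\{\|Jh\|_\infty+\sqrt s\,\|Q(h,e_j)\|_\infty:\ h\in V_k,\ \|h\|=1,\ j\le p\}.$$

**Condition 4** (Errors). Either the errors are Gaussian, or $\bar a=\max(a,\tau)$ satisfies $\bar a^2=o(n^{\alpha/2})$ and $\omega_k\bar a=o(\sqrt n)$ for $k=\lceil a^2/\tau^2\rceil$.

To define the rate function, put $\gamma=(u/\varsigma)^{2-q}$ and
$$F_\theta(z)=\|Az\|^2-2\langle\theta,Az\rangle+\gamma\|z_{\Gamma^c}\|_q^q,\qquad\theta\in\mathbb R^n,\ z\in\mathbb R^p,$$
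$$I(z)=\inf\{\|\theta\|^2/2:\ z\text{ minimizes }F_\theta\text{ over }\mathbb R^p\},\tag{3.3}$$
with $\inf\emptyset=\infty$. The function $F_\theta$ has the form of the fixed-dimensional limit criterion of Knight and Fu (2000). For $B\subseteq\mathbb R^p$, let $I(B)=\inf_BI$ and let $B^\delta$ be the closed $\delta$-neighborhood of $B$.

**Theorem 1** (Moderate Deviation Principle). *Assume Conditions 1–4 and (3.2), and let $\hat z=(\hat\beta-\beta^\circ)/\varsigma$. For all fixed $\delta,M>0$ and all Borel sets $B=B_n\subseteq\mathbb R^p$,*
$$a^{-2}\log\mathbb P(\hat z\in B)\le-\min\{I(B^\delta),M\}+o(1),\tag{3.4}$$
$$a^{-2}\log\mathbb P(\hat z\in B^\delta)\ge-I(B)-o(1)\qquad\text{if }I(B)\le M.\tag{3.5}$$

The neighborhoods take the place of closure and interior, since the space changes with $n$. For the norm of the error they can be removed.

**Theorem 2** (Exact Tail Exponent). *Under the assumptions of Theorem 1, with $\Lambda=\inf_{\|z\|\ge1}I(z)$,*
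$$\log\mathbb P\big(\|\hat\beta-\beta^\circ\|>\sigma a/\sqrt n\big)=-(1+o(1))\Lambda a^2.\tag{3.6}$$
*The exponent has the following properties.*

*(a) If $a\le\tau/\sqrt{\mu_0}$, then $\Lambda=\mu_0/2$.*

*(b) If $\tau/\sqrt{\mu_0}\le a\le\frac{2-2q}{2-q}\tau\sqrt n/\nu$, then $\Lambda a^2=\tau^2/2$.*

*(c) In all cases $\mu_k\le2\Lambda\le\mu_{k'}+o(1)$, for $k=\lfloor\mu_0a^2/\{(1-q)\tau^2\}\rfloor$ and any integers $0\le k'=o(a^2/\tau^2)$.*

Below the critical scale, the tail is thus governed by the smallest eigenvalue on the true support. Far above it, the tail is governed by the smallest sparse eigenvalue with about $a^2/\tau^2$ extra variables.

The bias satisfies
$$\|\beta^\circ-\beta^*\|\le\underline c^{\,q-1}\lambda\sqrt s/(c_1n),\tag{3.7}$$
so $\beta^*$ may replace $\beta^\circ$ in both theorems if $\lambda=O(\sigma\sqrt n)$. Condition 2 permits this choice when $s\log p=o(n)$ and $(\log p)^{2-q}=o(n^{1-q})$.

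The estimator $\tilde\beta$ needs no global assumption.

**Proposition 2.** *Assume (3.1) with $m=0$, $u\sqrt s\to0$, $s=o(a^2)$ and $\sigma a=O(u\sqrt n)$. Assume also that the errors are Gaussian or $\omega_0a=o(\sqrt n)$. Then (3.7) holds. Moreover, (3.4) and (3.5) hold for $(\tilde\beta-\beta^\circ)/\varsigma$, with rate function $\|Az\|^2/2$ on $V_0$ and $\infty$ elsewhere. In particular,*
$$\log\mathbb P\big(\|\tilde\beta-\beta^\circ\|>\sigma a/\sqrt n\big)=-(1+o(1))\mu_0a^2/2.$$
*For every $M$, $\tilde\beta$ is a strict local minimizer of $L$ with probability $1-O(e^{-Ma^2})$.*

**Remark 1.** The hypotheses of Theorem 1 of FKWX imply those of Proposition 2, with $a_n=\sigma a$. Let $\mathcal A(\beta)$ have rows $(Z_i\beta+x_i)^T$. Then
$$\Delta(h)=\mathcal A(2\beta^*+h)h,\qquad J=\mathcal A(2\beta^*),\qquad Q(h,g)=\{\mathcal A(Rh)-\mathcal A(-Rh)\}g/(2R).$$
Taking $\|h\|=1$ and $R=2\overline c\sqrt s$ in the last identity, their Condition 1 gives (3.1) with $m=0$. Their (3.4), (3.8), (3.9) and (3.10) give $u\sqrt s\to0$, $s=o(a^2)$, $\omega_0a=o(\sqrt n)$ and $\sigma a=o(u\sqrt n)$, respectively. Their bound has a constant $C_0<\mu_0/(8\sigma^2)$, whereas the exact constant is $\mu_0/(2\sigma^2)$.

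### 3.3. Selection and asymptotic normality

**Theorem 3** (Oracle Property). *Assume Conditions 1–3, and Condition 4 with $a=\tau$.*

*(a) We have $\log\mathbb P(\operatorname{supp}\hat\beta\ne\Gamma)=-(1+o(1))\tau^2/2$. Outside an event of probability $\exp\{-(1+o(1))\tau^2/2\}$, the global minimizer is unique and equals $\tilde\beta$.*

*(b) For any deterministic unit vectors $w\in\mathbb R^s$,*
$$\frac{\sqrt n\,w^T(\hat\beta-\beta^\circ)_\Gamma}{\sigma(w^T\Sigma^{-1}w)^{1/2}}\xrightarrow{d}N(0,1).\tag{3.8}$$

*(c) Suppose $\lambda=O(\sigma\sqrt n)$. Then $\|\hat\beta-\beta^*\|=O_{\mathbb P}(\sigma\sqrt{s/n})$. Let $\hat J$ consist of the selected columns of the Jacobian at $\hat\beta$, and obtain $\check\beta$ by adding $(\lambda/2)(\hat J^T\hat J)^{-1}d(\hat\beta)$ to the selected coordinates of $\hat\beta$. Then (3.8) holds with $\check\beta-\beta^*$ in place of $\hat\beta-\beta^\circ$.*

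By (3.7), no correction is needed if $\lambda\sqrt s=o(\sigma\sqrt n)$. This lies below the range $\lambda\gtrsim\sigma\sqrt{n\log p}$ considered by FKWX.

## 4. Purely Quadratic Model and Random Designs

When $x_i\equiv0$, $L$ is even. We then choose $\hat\beta$, $\tilde\beta$ and $\beta^\circ$ in the half-space $\Theta=\{\beta:\langle\beta,\beta^*\rangle\ge0\}$.

**Condition 1′.** Condition 1 holds, with the first inequality of (3.1) required only when $\beta^*+h\in\Theta$.

**Theorem 4.** *If $x_i\equiv0$, Theorems 1–3 hold with Condition 1′ in place of Condition 1, uniqueness being up to sign.*

In the next result the design is random and independent of the errors. The conclusions hold conditionally on the design, on events of probability tending to one. In the purely quadratic case the factor $s^{-1/2}$ only rescales $\sigma$ and $\lambda$.

**Corollary 1.** *Let $p\ge n$, let the errors be Gaussian, and assume Condition 2.*

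*(a) Let $Z_i=(U_i+U_i^T)/(2\sqrt s)$, where $U_i$ has standard normal entries, and let $x_i\sim N(0,\iota I_p)$ with $\iota\in\{0,1\}$, all independent. Then the conclusions of Theorems 1–3 hold. If $s\ge2$, then $\Lambda=\iota/2+\|\beta^*\|^2/s+o(1)$ throughout the range (3.2).*

*(b) Let $x_i=0$ and $Z_i=\phi_i\phi_i^T/\sqrt s$, with independent $\phi_i\sim N(0,I_p)$. If $nu^2/\sigma^2\gg\sqrt n\log p$, the conclusions of Theorems 1–3 hold.*

Part (a) allows $s=o(n/\log p)$. Part (b), which is phase retrieval, allows $s=o(\sqrt n/\log p)$.

## 5. Discussion

The results describe the estimator defined by (2.2), and do not assert that an algorithm finds it. Condition 2 excludes the boundary case $\tau^2\asymp\log p$, where the number of candidate variables would enter the exponent. For non-Gaussian errors, Condition 4 may shorten the range (3.2). For phase retrieval, the larger penalty in Corollary 1(b) comes from the upper bound on $Q$ in (3.1), and we do not claim that it is necessary.

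## Supplementary Material: Lemmas and Proofs

### S1. Preliminaries

Write
$$W=\sum_i\varepsilon_iZ_i,\qquad r=u\sqrt s,\qquad\pi(h)=\lambda\|h_{\Gamma^c}\|_q^q,\qquad G(h)=\|Jh\|^2+\pi(h).$$
An event is *negligible* at level $a$ if its probability is $O(e^{-M'a^2})$, where the constant $M'$ can be fixed as large as we wish. Constants $C$ may depend on $M'$, but not on $n$.

Under Conditions 1 and 2, $r=o(\sigma)$ and $s=o(m)$. Replacing $m$ by $\min\{m,\lceil n/(\tau\sqrt{\log p})\rceil\}$, we may assume $m\log p=o(n)$. Note that $\omega_{Kk}\le\sqrt K\omega_k$ for positive integers $K,k$.

Scaling $h$ to zero in (3.1) gives $\|Jh\|^2\ge c_1n\|h\|^2$ on $V_m$. For $j\notin\Gamma$, the vector $w_j=e_j-b_j\in V_1$ satisfies $Jw_j=D_j$. Hence $c_1n\|w_j\|^2\le\|D_j\|^2\le c_2n$, so $1\le\|w_j\|\le C$ and $\nu\asymp\sqrt n$.

We use the block decomposition of Candès, Romberg and Tao (2006); see Foucart and Lai (2009) for its $\ell_q$ form. Given $1\le k\le m$, write $h=h_0+h_1+\cdots$. Here $h_0$ carries $\Gamma$ and the $k$ largest other coordinates in modulus, $h_1$ carries the next $k$, and so on. Put $T_k(h)=\sum_{l\ge1}\|h_l\|$ and $|h|_k=\|h_0\|+T_k(h)$. Comparing each block with its predecessor gives
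$$T_k(h)\le k^{-1/2}\|h_{\Gamma^c}\|_1,\qquad T_k(h)\le k^{1/2-1/q}\|h_{\Gamma^c}\|_q,\qquad nT_m(h)^2\le\pi(h)\Big\{\frac{\pi(h)}{mnu^2}\Big\}^{2/q-1},\tag{S.1}$$
where the third inequality restates the second. Summing (3.1) over blocks gives
$$\|Jh\|\le C\sqrt n|h|_m,\qquad\|Q(h,g)\|\le C\sqrt{n/s}\,|h|_m|g|_m,\qquad|h|_m\le C\{\|Ah\|+T_m(h)\}.\tag{S.2}$$
Combining these with $|t|\le t^2+|t|^q$, applied to the coordinates of $h/u$, we get
$$n|h|_m^2+nu\|h_{\Gamma^c}\|_1\le CG(h)\qquad\text{if }\pi(h)\le mnu^2.\tag{S.3}$$

Let $X$ be $J$ or $D$, and suppose $\langle e,Xh\rangle\le\rho\|Xh\|$ for all $h\in V_k$. Then, for every $h\in\mathbb R^p$,
$$\langle e,Xh\rangle\le\rho\sum_{l\ge0}\|Xh_l\|\le\rho\big\{\|Xh\|+2\sqrt{c_2n/k}\,\|h_{\Gamma^c}\|_1\big\}.\tag{S.4}$$
Finally, $\|Dh\|\le\nu\|h_{\Gamma^c}\|_1\le\nu\|h_{\Gamma^c}\|_q$, so the definition of $\tau$ gives
$$2\sigma\tau\|Dh\|\le\|Dh\|^2+\pi(h)\le G(h).\tag{S.5}$$
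Both are equalities at $g^*=x_0w_{j^*}/\nu$, where $j^*$ is an index with $\|D_{j^*}\|=\nu$.

Given $a\to\infty$, call a family of vectors in $\mathbb R^n$ *flat* if $a\|w\|_\infty\to0$ uniformly over it. For Gaussian errors, every family counts as flat.

**Lemma 1.** *Fix $\rho,\epsilon>0$.*

*(a) Uniformly over a flat family with $\|w\|\le1$, $\mathbb P(\langle\xi,w\rangle>\rho a)\le\exp\{-a^2(\rho^2/2-o(1))\}$.*

*(b) Let $\mathcal U$ be a union of $e^{o(a^2)}$ subspaces of dimension $o(a^2)$ whose unit vectors are flat. Let $N(e)=\sup\{\langle e,w\rangle:w\in\mathcal U,\|w\|=1\}$. Then $\mathbb P(N(\xi)>\rho a)$ obeys the same bound.*

*(c) If also $\theta=\theta_n$ is bounded in norm and flat, then $\mathbb P\{N(\xi/a-\theta)\le\epsilon\}\ge\exp\{-a^2(\|\theta\|^2/2+o(1))\}$.*

*Proof.* The cumulant function $\psi$ of $\xi_1$ has $\psi(0)=\psi'(0)=0$ and $\psi''(t)\to1$ as $t\to0$. In the Gaussian case $\psi''\equiv1$. Chernoff's bound gives (a). For (b), take an $\eta$-net of each unit sphere. This uses $e^{o(a^2)}$ points in all and loses a factor $1-\eta$, with $\eta$ arbitrarily small.

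For (c), let $\mathbb P'$ have density $\exp\{a\langle\theta,\xi\rangle-\sum_i\psi(a\theta_i)\}$ with respect to $\mathbb P$. Under $\mathbb P'$ the $\xi_i$ are independent, and their mean vector is within $o(a)$ of $a\theta$. Their centered cumulant functions are $(1+o(1))t^2/2$ in the range used above, so (b) applies to the centered vector. Together with Chebyshev's inequality, this shows that with $\mathbb P'$-probability tending to one, $N(\xi/a-\theta)\le\epsilon$ and the density is at most $\exp\{a^2(\|\theta\|^2/2+o(1))\}$. ∎

### S2. The minimizer on the true support

Let $L_0(h)=\|\Delta(h)\|^2+\lambda\|\beta^*+h\|_q^q$, so that
$$L(\beta^*+h)=\|\varepsilon\|^2+L_0(h)-2\langle\varepsilon,Jh\rangle-2h^TWh.\tag{S.6}$$
Write $\tilde h=\tilde\beta-\beta^*$ and $h^\circ=\beta^\circ-\beta^*$.

**Lemma 2.** *Assume (3.1) with $m=0$, $r\to0$, and*
$$\|J_\Gamma^T\varepsilon\|+\|W_{\Gamma\Gamma}\|\le Cnr.\tag{S.7}$$
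*For large $n$, $\tilde\beta$ is unique and is a strict local minimizer of $L$ on $\mathbb R^p$. Also $\|\tilde h\|\le C'r$, (3.7) holds, and*
$$(n\Sigma+E)(\tilde h-h^\circ)=J_\Gamma^T\varepsilon+2W_{\Gamma\Gamma}\tilde h,\qquad(n\Sigma+E')h^\circ=-\lambda d(\beta^*)/2,\tag{S.8}$$
*where $\|E\|+\|E'\|\le C'nu$.*

*Proof.* If $h\in V_0$ and $L(\beta^*+h)\le L(\beta^*)$, then (S.6) and $1-|t|^q\le|t-1|$ give
$$c_1n\|h\|^2\le2\|J_\Gamma^T\varepsilon\|\|h\|+2\|W_{\Gamma\Gamma}\|\|h\|^2+\lambda\underline c^{\,q-1}\sqrt s\|h\|.$$
Since $\lambda\le nu$, we get $\|h\|\le C'r$. Taking $\varepsilon=0$ gives (3.7).

On this ball of $V_0$, $L_0$ is smooth. Half its second derivative in a unit direction $g$ is
$$\|Jg+2Q(h,g)\|^2+2\langle\Delta(h),Q(g,g)\rangle+O(\lambda)=\|Jg\|^2+O(nu).$$
Hence $L$ is strictly convex there, and $\tilde\beta$ is unique. We have $\nabla L_0(\tilde h)=2J_\Gamma^T\varepsilon+4W_{\Gamma\Gamma}\tilde h$, $\nabla L_0(h^\circ)=0$ and $\nabla L_0(0)=\lambda d(\beta^*)$. Integrating the Hessian between these points gives (S.8).

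Finally, near $\tilde\beta$ the residual sum of squares is Lipschitz. Adding a small $v\ne0$ supported on $\Gamma^c$ changes it by $O(\|v\|_1)$, which is less than the added penalty $\lambda\|v\|_q^q$. ∎

Suppose $\log s=O(a^2)$, $\sigma a=O(u\sqrt n)$, and the errors are Gaussian or $\omega_0a=o(\sqrt n)$. By Lemma 1(a), outside a negligible event every entry of $J_\Gamma^T\varepsilon$ and of $\sqrt sW_{\Gamma\Gamma}$ is at most $C\sigma a\sqrt n\le Cnu$ in modulus. Then (S.7) holds.

**Proof of Proposition 2.** By Lemma 1(a) we may also assume $\|W_{\Gamma\Gamma}h^\circ\|\le C\sigma a\sqrt n\|h^\circ\|$. Then (S.8) shows that $\tilde z=(\tilde h-h^\circ)/\varsigma$ satisfies
$$\{\Sigma+O(r)\}\tilde z=A_\Gamma^T\xi/a+O(r).$$
Apply Lemma 1 with $\mathcal U=JV_0$. If $N(\xi)\le\rho a$, then $\tilde z$ is within $o(1)$ of a point $z\in V_0$ with $\|Az\|\le\rho$. This gives (3.4). If $z\in V_0$ is bounded and $N(\xi/a-Az)\le\epsilon$, then $\|\tilde z-z\|\le C\epsilon+o(1)$. This gives (3.5). The tail formula follows by taking complements of balls. ∎

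### S3. Localization and expansion

**Lemma 3.** *Assume Conditions 1, 2 and 4, with $a^2=o(n)$. There is $\delta_n\to0$ such that the following hold outside an event negligible at level $\bar a$. For all $h,g\in\mathbb R^p$,*
$$|h^TWg|\le\delta_nn|h|_m|g|_m.\tag{S.9}$$
*Every $h$ with $L(\beta^*+h)\le L(\beta^*)$ satisfies $|h|_m\le\delta_n$ and $\pi(h)\le mnu^2$.*

*Proof.* Fix $\delta>0$, and choose $K$ with $\mathbb E[\xi_1^2e^{\delta_0|\xi_1|^\alpha/2};|\xi_1|>K]\le\delta^2/2$. Put $Y_i=\xi_i^21\{K<|\xi_i|\le\sqrt n\}$ and $t=\delta_0n^{\alpha/2-1}/2$. Then $tY_i\le\delta_0|\xi_i|^\alpha/2$, so $\mathbb Ee^{tY_i}\le1+t\delta^2/2$. Therefore
$$\mathbb P\Big(\sum_iY_i>\delta^2n\Big)\le e^{-t\delta^2n/2},\qquad\mathbb P\Big(\max_i|\xi_i|>\sqrt n\Big)\le Cne^{-\delta_0n^{\alpha/2}}.$$
Let $\xi_i'$ be $\xi_i1\{|\xi_i|\le K\}$ minus its mean. Except with probability $e^{-c(\delta)n^{\alpha/2}}$, we have $\|\xi-\xi'\|\le2\delta\sqrt n$. In particular, taking $\delta=1$, we may assume $\|\xi\|\le C\sqrt n$.

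Since $s+m\log p=o(n)$, Hoeffding's inequality and $1/4$-nets give
$$|\langle\xi',Jh\rangle|+|\langle\xi',Q(h,g)\rangle|\le\delta n$$
for all unit $h,g\in V_m$, except with probability $e^{-c(\delta)n}$. By Cauchy–Schwarz, $\xi-\xi'$ contributes at most $C\delta n$. Let $\delta\to0$ slowly and sum over blocks. This proves (S.9), and also $|\langle\varepsilon,Jh\rangle|\le o(n)|h|_m$ for all $h$.

Now suppose $L(\beta^*+h)\le L(\beta^*)$. Put $H=\|\Delta(h)\|^2+\pi(h)$ and $T=T_m(h)$. Subadditivity of $|\cdot|^q$ and Hölder's inequality give
$$H\le2\langle\varepsilon,\Delta(h)\rangle+\lambda s^{1-q/2}|h|_m^q.\tag{S.10}$$
Also $\pi(h)\le L(\beta^*)\le C(n\sigma^2+\lambda s)$. By (S.1),
$$T^q\le C\sigma^q\{\sigma^2/(mu^2)\}^{1-q/2}+Cs^{q/2}(s/m)^{1-q/2},$$
so $T=o(\sqrt s)$. It follows that
$$\|\Delta(h)-\Delta(h_0)\|\le C\sqrt n\,T\{1+(\|h_0\|+T)/\sqrt s\}\le C\sqrt n\,T+o(\sqrt n)\|h_0\|.$$
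Applying (3.1) to $h_0$, we obtain $|h|_m\le C(\sqrt{H/n}+T)$.

Insert this in (S.10), and use $\lambda T^q\le m^{q/2-1}H$:
$$H\le C\sigma\sqrt{nH}+C(nr^2)^{1-q/2}H^{q/2}+C(s/m)^{1-q/2}H.$$
Thus $H\le Cn\sigma^2=o(mnu^2)$. Now (S.1) gives $nT^2\le H$, so $n|h|_m^2\le CH$ and $|h|_m\le C$. By the noise bounds and $\lambda s^{1-q/2}=nr^{2-q}$, the right side of (S.10) is then $o(n)$. Hence $|h|_m=o(1)$. ∎

Call $g$ *admissible* if $\pi(g)\le mnu^2$ and $|g|_m\le\delta_n'$, where $\delta_n'\to0$ as slowly as is needed below.

**Lemma 4.** *Assume Conditions 1–3, (S.7), (S.9) and $\max_{j\notin\Gamma}\|(Ww_j)_\Gamma\|\le Cnu$. Then, uniformly over admissible $g$,*
$$L(\tilde\beta+g)-L(\tilde\beta)=(1+o(1))G(g)-2\langle\varepsilon,Dg\rangle.$$

*Proof.* Let $\tilde e=\varepsilon-\Delta(\tilde h)$ and $\tilde Jg=Jg+2Q(\tilde h,g)$. The left side equals
$$\|\tilde Jg+Q(g,g)\|^2-2\langle\tilde e,\tilde Jg\rangle-2\langle\tilde e,Q(g,g)\rangle+\lambda d(\tilde\beta)^Tg_\Gamma+O(\lambda\|g\|^2)+\pi(g).$$
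By (S.2), (S.3) and (S.9), the first term is $\|Jg\|^2+o(G(g))$, and the third and fifth terms are $o(G(g))$. Stationarity gives $2\tilde J_\Gamma^T\tilde e=\lambda d(\tilde\beta)$, so the terms linear in $g_\Gamma$ cancel.

For $j\notin\Gamma$, write $e_j=w_j+b_j$ and use $D_j\perp J\tilde h$. This gives
$$\langle\tilde e,\tilde Je_j\rangle-\langle\varepsilon,D_j\rangle=2\tilde h^TWw_j-\langle Q(\tilde h,\tilde h),D_j\rangle-2\langle\Delta(\tilde h),Q(\tilde h,w_j)\rangle+\tfrac\lambda2b_j^Td(\tilde\beta).$$
The first three terms are $O(nur)$. The last is $\frac\lambda2b_j^Td(\beta^*)+O(\lambda r)$, which is $o(nu)$ by Condition 3. The total remaining error is therefore $o(nu)\|g_{\Gamma^c}\|_1=o(G(g))$, by (S.3). ∎

**Proof of Theorem 3.** Work at level $a=\tau$. Since $\log p=o(\tau^2)$, Lemmas 1(a) and 3 show that the hypotheses of Lemma 4 hold outside a negligible event. We may also assume that every $g$ with $L(\tilde\beta+g)\le L(\tilde\beta)$ is admissible.

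(a) Fix a small $\eta>0$ and an integer $k$. Apply Lemma 1(b) to $\mathcal U=DV_k$. This is a union of at most $p^k$ subspaces of dimension at most $k$, and its unit vectors are flat because $DV_k\subseteq JV_k$. Thus $N(\xi)\le(1-\eta)\tau$, except with probability $\exp\{-((1-\eta)^2-o(1))\tau^2/2\}$. In that case (S.3)–(S.5) give, for admissible $g$,
$$2\langle\varepsilon,Dg\rangle\le(1-\eta+Ck^{-1/2})G(g),$$
with $C$ independent of $k$. For large $k$, Lemma 4 shows that $L(\tilde\beta+g)\le L(\tilde\beta)$ forces $g=0$. So $\tilde\beta$ is the unique global minimizer, and its support is $\Gamma$.

Conversely, apply Lemma 1(c) to the line through $D_{j^*}$. The event $\langle\xi,D_{j^*}\rangle\ge(1+\eta)\tau\nu$ has probability at least $\exp\{-((1+2\eta)^2+o(1))\tau^2/2\}$. On it, Lemma 4 and $G(g^*)=2\sigma\tau x_0$ give $L(\tilde\beta+g^*)<L(\tilde\beta)$, so $\hat\beta\notin V_0$. Let $\eta\to0$.

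(b) By (a) we may replace $\hat\beta$ by $\tilde\beta$. Second moments give
$$\|J_\Gamma^T\varepsilon\|+\|W_{\Gamma\Gamma}\|=O_{\mathbb P}(\sigma\sqrt{ns}),\qquad\|W_{\Gamma\Gamma}\Sigma^{-1}w\|=O_{\mathbb P}(\sigma\sqrt n).$$
So (S.8) yields $\|\tilde h-h^\circ\|=O_{\mathbb P}(\sigma\sqrt{s/n})$. Multiplying (S.8) by $w^T\Sigma^{-1}/(\sigma\sqrt n)$ then gives
$$\sqrt n\,w^T(\tilde h-h^\circ)/\sigma=\langle\xi,A_\Gamma\Sigma^{-1}w\rangle+O_{\mathbb P}(r).$$
The leading term is exactly normal for Gaussian errors. Otherwise its weights are $O(\omega_0/\sqrt n)=o(1)$, and Lindeberg's theorem applies.

(c) The rate follows from the proof of (b) and (3.7). With probability tending to one, $\hat J^T\hat J=n\Sigma+O(nu)$ and $\|d(\hat\beta)-d(\beta^*)\|=O(r)$. By (S.8), the correction is then $-h^\circ+O(\lambda r/n)=-h^\circ+o(\sigma/\sqrt n)$. ∎

### S4. The rate function

Call $z$ an $\epsilon$-*minimizer* of $F_\theta$ if $F_\theta(z)\le\min F_\theta+\epsilon$. The minimum exists because $F_\theta$ is coercive. Minimizers jump as $\theta$ varies, so the contraction principle does not apply. Part (e) below takes its place.

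**Lemma 5.** *Assume Conditions 1 and 2 and (3.2).*

*(a) $I(z)\ge\|Az\|^2/2$, with equality on $V_0$.*

*(b) $I(z)\ge\tau^2/(2a^2)$ for $z\notin V_0$, with equality at $g^*/\varsigma$.*

*(c) $\|z_{\Gamma^c}\|_0\le2a^2I(z)/\{(1-q)\tau^2\}$.*

*(d) $I(tz)\le t^2I(z)$ for $t\ge1$.*

*(e) For all $\rho,\delta>0$ there is $\epsilon>0$ with the following property for large $n$. If $\|\theta\|\le\rho$ and $z$ is an $\epsilon$-minimizer of $F_\theta$, then there is $\theta'$ with $\|\theta'\|\le\|\theta\|+\delta$ such that every $\epsilon$-minimizer of $F_{\theta'}$ is within $\delta$ of $z$.*

*Proof.* Let $z$ minimize $F_\theta$. Differentiating $F_\theta(tz)$ at $t=1$ gives $\|Az\|^2\le\langle\theta,Az\rangle$, so $\|Az\|\le\|\theta\|$. Also, each $z\in V_0$ minimizes $F_{Az}$. This proves (a).

Put $e=\sigma a\theta$. After minimizing over the coordinates in $\Gamma$, we see that $v=\varsigma z_{\Gamma^c}$ minimizes
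$$R(v)=\|Dv\|^2-2\langle e,Dv\rangle+\pi(v).$$
In particular $R(v)\le0$, and so $\pi(v)\le\|e\|^2$. If $v\ne0$, then $Dv\ne0$, and (S.5) gives $\|e\|\ge\sigma\tau$. For $e=\sigma\tau D_{j^*}/\nu$, (S.5) shows that $F_\theta\ge0=F_\theta(g^*/\varsigma)$. This proves (b).

For (c) we bound the nonzero entries from below, in the spirit of Chen, Xu and Ye (2010). If $v_j\ne0$, stationarity in $v_j$ gives
$$0\le R(v-v_je_j)-R(v)=\|D_j\|^2v_j^2-(1-q)\lambda|v_j|^q.$$
Hence $\nu|v_j|\ge x_0$, and $\lambda|v_j|^q\ge x_0^2/(1-q)\ge(1-q)\sigma^2\tau^2$. Sum over $j$ and use $\pi(v)\le\|e\|^2$.

For (d) and (e), we move $\theta$ toward $Az$, a standard device for proximal mappings (Rockafellar and Wets (1998)). This weakens the penalty, and homogeneity lets us restore it by rescaling. For any $z$, $\theta$ and $t\ge1$, put $\eta=1-t^{q-2}$ and $\theta'=t\{(1-\eta)\theta+\eta Az\}$. Expanding both sides shows that, for all $w$,
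$$t^{-2}F_{\theta'}(tw)=(1-\eta)F_\theta(w)+\eta\|A(w-z)\|^2-\eta\|Az\|^2.\tag{S.11}$$
If $z$ minimizes $F_\theta$, then $tz$ minimizes $F_{\theta'}$, and $\|\theta'\|\le t\|\theta\|$. This proves (d).

For (e), let $0<\eta\le1/2$ and $\epsilon=\eta^3$. Let $z$ and $tw$ be $\epsilon$-minimizers of $F_\theta$ and $F_{\theta'}$. Comparing with the zero vector gives, in turn, $F_0(z)\le C$, $\|\theta'\|\le\|\theta\|+C\eta$ and $F_0(w)\le C$, where $C$ depends only on $\rho$. By (S.11), $\eta\|A(w-z)\|^2\le2\epsilon$.

Moreover, $\pi(\varsigma z)$ and $\pi(\varsigma(w-z))$ are at most $C\sigma^2a^2=o(mnu^2)$. So (S.1) gives $T_m(z)+T_m(w-z)=o(1)$. By (S.2), $\|z\|\le C$ and $\|w-z\|\le C\eta+o(1)$. Therefore $\|tw-z\|\le C\eta+o(1)$, and it remains to take $\eta$ small. ∎

### S5. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** By passing to subsequences, we may assume that either $a=o(\tau)$ or $a\ge c\tau$ for some $c>0$. In the first case, Theorem 3(a) gives $\hat\beta=\tilde\beta$ outside a negligible event. The result then follows from Proposition 2 and Lemma 5(a),(b). Assume from now on that $a\ge c\tau$, so that $\log p=o(a^2)$.

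*Step 1: reduction to $F_\theta$.* Discard the negligible event of Lemma 3. By Lemma 1(a), we may also assume
$$\|Wh^\circ\|_\infty\le C\sigma a\sqrt{n/s}\,\|h^\circ\|\le Cnu\varsigma.$$
For admissible $g$, (S.3) then gives
$$|g^TWh^\circ|\le Cnu\varsigma(\sqrt s\|g\|+\|g_{\Gamma^c}\|_1)\le Cr\sigma a\sqrt{G(g)}+C\varsigma G(g).$$
Lemma 4 with $\varepsilon=0$ gives $L_0(h^\circ+g)-L_0(h^\circ)=(1+o(1))G(g)$. Note that $G(\varsigma z)=\sigma^2a^2F_0(z)$. By (S.6) and (S.9), uniformly over admissible $\varsigma z$,
$$\frac{L(\beta^\circ+\varsigma z)-L(\beta^\circ)}{\sigma^2a^2}=F_{\xi/a}(z)+o(1+F_0(z)).\tag{S.12}$$
For these $z$, (S.3) also gives
$$\|z_{\Gamma^c}\|_1\le C(a/\tau)F_0(z).\tag{S.13}$$
The vector $\varsigma\hat z$ is admissible by Lemma 3. So is every $\varsigma z$ with $F_0(z)$ bounded, by (S.3).

Suppose that $\|\theta\|\le\rho$ and that, for a small $\epsilon'>0$,
$$|\langle\xi/a-\theta,Az\rangle|\le\epsilon'(1+F_0(z))\quad\text{for all admissible }\varsigma z.\tag{S.14}$$
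Comparing $\hat z$ with $0$ in (S.12) gives $F_0(\hat z)\le C$. Any minimizer of $F_\theta$ has $F_0\le4\rho^2$, and comparing $\hat z$ with it shows that $\hat z$ is a $C\epsilon'$-minimizer of $F_\theta$. Here $C$ depends only on $\rho$.

Let $N_k$ be the seminorm of Lemma 1 for $\mathcal U=JV_k$. If $k=O(a^2/\tau^2)$, then $k=o(m)$ and $s+k\log p=o(a^2)$. The unit vectors of $JV_k$ are flat by Condition 4. So Lemma 1 applies.

*Step 2: upper bound.* Fix $\rho>0$ and $\delta'\in(0,\delta)$. Let $k=K\lceil a^2/\tau^2\rceil$, and suppose $N_k(\xi)\le\rho a$. By (S.4), for all $z$,
$$\langle\xi/a,Az\rangle\le\rho\|Az\|+2\rho\sqrt{c_2/k}\,\|z_{\Gamma^c}\|_1.$$
The right side is the support function of the compact convex set
$$\{A^T\theta+v:\ \|\theta\|\le\rho,\ v_\Gamma=0,\ \|v\|_\infty\le2\rho\sqrt{c_2/k}\}.$$
Hence $A^T\xi/a$ belongs to this set. By (S.13), some $\theta$ with $\|\theta\|\le\rho$ satisfies (S.14) with $\epsilon'=C\rho K^{-1/2}$.

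For $K$ large, Lemma 5(e) applies to $\hat z$ and $\theta$. It yields a point $z'$ within $\delta'$ of $\hat z$ with $I(z')\le(\rho+\delta')^2/2$. Thus $\hat z\notin B$ whenever $(\rho+\delta')^2/2<I(B^\delta)$. By Lemma 1(b), $\mathbb P(\hat z\in B)$ is then at most $\exp\{-a^2(\rho^2/2-o(1))\}$ plus a negligible term. Pass to a subsequence along which $\min\{I(B^\delta),M\}$ converges, and optimize over $\rho$ and $\delta'$. This gives (3.4).

*Step 3: lower bound.* Fix $\delta'\in(0,\delta)$. Choose $z\in B$ and $\theta$ such that $z$ minimizes $F_\theta$ and $\|\theta\|^2/2\le I(B)+\delta'$. Take $\epsilon$ and $\theta'$ from Lemma 5(e), applied with $\delta'$.

The vector $\theta'$ need not be flat, so we approximate it. Let $k=\lceil a^2/\tau^2\rceil$, fix $\eta>0$, and start with $\theta''=P\theta'$. While $N_k(\theta'-\theta'')>\eta$, adjoin the at most $k$ columns of $J$ that witness this, and let $\theta''$ be the projection of $\theta'$ on the enlarged span. Each step increases $\|\theta''\|^2$ by more than $\eta^2$. After at most $\|\theta'\|^2/\eta^2$ steps,
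$$N_k(\theta'-\theta'')\le\eta,\qquad\|\theta''\|\le\|\theta'\|,\qquad\theta''\in JV_{k''}\ \text{ with }k''=O(k).$$
In particular $\theta''$ is flat.

By Lemma 1(c), the event $N_k(\xi/a-\theta')\le2\eta$ has probability at least $\exp\{-a^2(\|\theta'\|^2/2+o(1))\}$. On this event, (S.4) and (S.13) give (S.14) for $\theta'$, with $\epsilon'=C\eta$. For small $\eta$, and outside the negligible events of Step 1, $\hat z$ is therefore an $\epsilon$-minimizer of $F_{\theta'}$. Hence $\|\hat z-z\|\le\delta'$ and $\hat z\in B^\delta$. Letting $\delta'\to0$ gives (3.5). ∎

**Proof of Theorem 2.** Lemma 5(a),(b) give $\min(\mu_0,\tau^2/a^2)\le2\Lambda\le\mu_0$, which proves (a). In case (b) we have $\|g^*\|\ge x_0/\nu\ge\varsigma$, so the lower bound is attained at $g^*/\varsigma$.

If $\|z\|\ge1$ and $2I(z)\le\mu_0$, then $z\in V_k$ by Lemma 5(c), and so $2I(z)\ge\mu_k$. This is the lower bound in (c). As $k\le m$, it also shows that $c_1\le2\Lambda\le c_2$.

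For the upper bound, take a unit $z\in V_{k'}$ with $\|Az\|^2=\mu_{k'}$. Then
$$\gamma\|z_{\Gamma^c}\|_q^q\le C(k'\tau^2/a^2)^{1-q/2}\to0,$$
so $z$ is an $o(1)$-minimizer of $F_{Az}$. Lemma 5(d),(e) give $2\Lambda\le(\sqrt{\mu_{k'}}+\delta)^2/(1-\delta)^2$ for each $\delta\in(0,1)$ and large $n$. This proves (c).

Finally, Lemma 5(d) gives
$$\inf_{\|z\|\ge1-\delta}I(z)\ge(1-\delta)^2\Lambda,\qquad\inf_{\|z\|\ge1+2\delta}I(z)\le(1+2\delta)^2\Lambda.$$
Apply Theorem 1 and let $\delta\to0$ to obtain (3.6). ∎

### S6. Remaining proofs

**Proof of Theorem 4.** The first inequality of (3.1) was used in three places: for arbitrarily small $h$, for the vector $h\in V_0$ in Lemma 2, and for the block $h_0$ in Lemma 3. The point $\beta^*$ is interior to $\Theta$, and whether $\beta^*+h\in\Theta$ depends only on $h_\Gamma$. So Lemmas 2 and 3 hold for $\beta^*+h\in\Theta$. Since $L$ is even, minimizers over $\Theta$ are global minimizers, and the other proofs are unchanged. ∎

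**Proof of Corollary 1.** (a) We use Theorem 2.3 of Candès and Plan (2011) in the following form. Let $G_1,\dots,G_n$ be independent standard Gaussian $l\times(l+1)$ matrices, with $n\ge Cl$. With probability at least $1-Ce^{-cn}$, every $S$ of rank at most three satisfies
$$\tfrac12\|S\|_F^2\le n^{-1}\sum_i\langle G_i,S\rangle^2\le\tfrac32\|S\|_F^2.$$
Apply this to the submatrices of $[U_i,x_i]$, or of $U_i$ if $\iota=0$, indexed by $\Gamma$ and $2m$ further coordinates. A union bound permits $m=\lfloor c'n/\log p\rfloor$.

We have $Q_i(h,g)=\langle U_i,hg^T+gh^T\rangle/(2\sqrt s)$, and $\|hg^T+gh^T\|_F^2$ lies between $2\|h\|^2\|g\|^2$ and $4\|h\|^2\|g\|^2$. Also $\Delta_i(h)=x_i^Th+Q_i(h,2\beta^*+h)$, and $\|2\beta^*+h\|\ge\underline c\sqrt s$ when $\beta^*+h\in\Theta$. This gives Condition 1 if $\iota=1$, and Condition 1′ if $\iota=0$.

The rows of $J$ are Gaussian with covariance $(\iota+2\|\beta^*\|^2/s)I_p+2\beta^*\beta^{*T}/s$. So each $J_j$ with $j\notin\Gamma$ is independent of $J_\Gamma$. Given $J_\Gamma$, the variable $b_j^Td(\beta^*)$ is centered normal with variance $O(s/n)$. The maximum over $j$ is $O_{\mathbb P}(\sqrt{s\log p/n})$, which gives Condition 3.

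For $k$ as in Theorem 2(c), $s+k\log p=o(n)$. Chi-square tail bounds and nets then give $\|Ah\|^2=(1+o_{\mathbb P}(1))\mathbb E\|Ah\|^2$ uniformly on $V_k$. If $s\ge2$, both $\mu_0$ and $\mu_k$ equal $\iota+2\|\beta^*\|^2/s+o_{\mathbb P}(1)$. Theorem 2(c) with $k'=0$ gives $\Lambda$.

(b) Take $m=\lfloor\sqrt n/\log p\rfloor$. Then $mu^2/\sigma^2\to\infty$ and $s=o(m)$. The $\ell_2\to\ell_4$ norm of an $n\times l$ standard Gaussian matrix has mean at most $(3n)^{1/4}+\sqrt l$ (Gordon (1985)), and is a 1-Lipschitz function of the entries. Gaussian concentration and a union bound give $\sum_i(\phi_i^Th)^4\le Cn\|h\|^4$ on $V_m$. This yields both upper bounds in (3.1).

By Eldar and Mendelson (2014), if $n\ge Ck\log(ep/k)$ then, with probability tending to one, all $k$-sparse $\beta,\beta'$ satisfy
$$\sum_i|(\phi_i^T\beta)^2-(\phi_i^T\beta')^2|\ge cn\|\beta-\beta'\|\|\beta+\beta'\|.$$
Taking $k=s+m$ and using Cauchy–Schwarz completes the verification of Condition 1′.

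Given $(\phi_{i\Gamma})_{i\le n}$, each $b_j^Td(\beta^*)$ is centered normal. Its variance is at most $Cn^{-1}\max_i(\phi_i^T\beta^*)^2=O_{\mathbb P}(s\log n/n)$. Since $s\log p=o(\sqrt n)$, Condition 3 follows. ∎

**Proof of Proposition 1.** Let $n$ be a power of two, $p=n/4$, $\beta^*=e_1$, $\sigma=1$, $\lambda=n^{0.55}$ and $R=n^{3/4}$. Let $X_1,\dots,X_p,Y_4,\dots,Y_p$ be distinct nonconstant columns of a normalized Hadamard matrix. Take the $X_j$ as the columns of the linear design. Define the symmetric matrices $Z_i$ by
$$Q(e_2,e_3)=-(X_2+X_3)/(2R),\qquad Q(e_2,e_k)=Y_k\quad(k\ge4),$$
with all other entries zero.

The diagonals of the $Z_i$ vanish, and all design entries are at most one in modulus. So Conditions 1, 2 and 4 of FKWX hold. The only nonzero sums in their Condition 3 equal $-n/(2R)=o(\sqrt n)$, so that condition holds too.

On $V_0$ the model is linear, and $\min_{V_0}L\ge(1-o_{\mathbb P}(1))n$. For $\beta=(1,R,R,\beta_4,\dots,\beta_p)^T$,
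$$f(\beta)-f(\beta^*)=\sum_{k\ge4}\beta_k(X_k+2RY_k).$$
Fit $\beta_4,\dots,\beta_p$ by least squares. The residual sum of squares is $(3/4+o_{\mathbb P}(1))n$. Each fitted coefficient is centered normal with standard deviation at most $n^{-5/4}$, so the penalty is $O_{\mathbb P}(\lambda n^{3/8})=o_{\mathbb P}(n)$. Hence $L(\beta)<\min_{V_0}L$ with probability tending to one. ∎
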